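# NestRank: Online Stochastic Ranking without an Order on the Items

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning to rank, a learner repeatedly displays $K$ of $L$ items and tries to collect as many clicks as the best list. Algorithms that achieve this without knowing the click model rely on a hidden order of the items by attractiveness. We remove the order. The probability of a click may be any function of the item and the whole sequence above it, subject to one inequality. This inequality holds in the cascade and position-based models, and also in models that reward diversity. Our algorithm, NestRank, calls itself to fill the rest of the list while it explores one position. Although the model has exponentially many parameters, *(a)* the regret over $n$ rounds against the exact optimum is $O(K^2L^{1-2^{-K}}\sqrt n)$, *(b)* a refined bound is minimax optimal at every horizon, and *(c)* variants have logarithmic regret or replace $L$ by a feature dimension. The optimality in (b) is up to a universal constant when $2\log_2\log_2L\le K\le L/2$, and up to $O((\log\log L)^2)$ for shorter lists.

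## 1 Introduction

Search engines and recommender systems must decide which $K$ of $L$ items to display, and in what order. In the online version of the problem the only feedback is the clicks of the users, and the aim is to collect almost as many clicks over $n$ rounds as the best fixed list. There are exponentially many lists, so something must be assumed about how users click.

Early algorithms were tailored to one click model, such as the cascade model [7] or the position-based model [8]. Zoghi et al. [23] and Lattimore et al. [9] showed that the model need not be known. The TopRank algorithm of [9] has regret $O(\sqrt{K^3Ln\log n})$ under four axioms, and later work improved the rates or added features under related axioms [6, 11]. All of these results assume that a hidden attractiveness function orders the items and that the best list is the sorted one. Such an order cannot express that an item is worth less below a near-duplicate. Suppose that $K=2$, a query has two equally likely meanings, two items serve each meaning, and users click on the first item that serves theirs. No item is better than another, so with high probability TopRank keeps shuffling all four and loses $1/6$ of a click per round.

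Work on diverse rankings does without the order, but gives up something else. Some algorithms need known topic labels or topic features [3, 22]. Others compete only with a $1-1/e$ fraction of the optimum [18, 19]. Learning the positions one at a time by explore-then-commit gives regret of order $n^{2/3}$ [15, 16, 18]. When only the total reward is observed, that rate cannot be improved against a robust greedy benchmark until the horizon is exponential [20]. The closest setting to ours is that of Lin, Li and Chen [12], who learn greedy sequences from the reward of each step and prove gap-dependent logarithmic bounds. To our knowledge, no gap-free bound of the form $\mathrm{poly}(K,L)\sqrt n$ was known there.

We show that neither an order nor any substitute for it is needed. For users who read from the top, it is enough to keep one consequence of the axioms of [9]: whatever has been displayed so far, some next item does as well as the optimal list does at that position. We determine the minimax regret of this class. For long horizons and all but very short lists it is of order $K^2L\sqrt n$. Dropping the order therefore changes the dependence on the number of items from $\sqrt L$ to $L$ and leaves the dependence on $n$ intact. The upper bound comes from applying explore-then-commit to its own exploration rounds. The lower bound stacks search problems of different precisions, so that each makes it expensive to explore the one above it.

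## 2 Online learning to rank

The items are $[L]=\{1,\dots,L\}$ and $1\le K<L$. A *prefix* is a sequence $s$ of $|s|\le K$ distinct items, and $si$ is $s$ followed by item $i$. The action set $\mathcal A$ consists of the prefixes of length $K$. For $a\in\mathcal A$, the item at position $k$ is $a(k)$ and the prefix above it is $a_{<k}$.

In round $t$ the learner plays $A_t\in\mathcal A$ and observes $C_t\in\{0,1\}^K$, where $C_{tk}=1$ if position $k$ is clicked. Given the past and $A_t=a$, the law of $C_t$ depends only on $a$, and $C_{tk}$ has unknown mean $v(a,k)$. The regret is
$$R_n=n\max_{a\in\mathcal A}\sum_{k=1}^Kv(a,k)-\mathbb E\Big[\sum_{t=1}^n\sum_{k=1}^Kv(A_t,k)\Big].$$

**Remark 1.** The clicks within a round may be arbitrarily dependent.

## 3 Modeling assumptions

The first assumption says that the click probability at a position is unaffected by the items below it.

**Assumption 1.** There is a function $\mu$ such that $v(a,k)=\mu(a_{<k},a(k))$ for all $a$ and $k$.

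For $|s|<K$ let $\mu^*(s)=\max_{i\notin s}\mu(s,i)$. The second assumption says that a poor start does not spoil the later positions.

**Assumption 2.** There is an optimal action $a^*$ such that $\mu^*(s)\ge v(a^*,|s|+1)$ for every prefix $s$ with $|s|<K$.

The assumption does not say which item should follow $s$. The best items after two different prefixes may be unrelated.

The next proposition, proved in Appendix A, gives examples. In it, $1\ge\chi_1\ge\dots\ge\chi_K\ge0$ are the unknown probabilities that the user reads as far as each position, independently of everything else.

**Proposition 1.** *Assumptions 1 and 2 hold in the following cases.*

*(a) Ordered models. Assumption 1 and the four axioms of [9] hold. This covers the document-based, position-based and cascade models, and the factored model of [23].*

*(b) Hidden intents. The items are partitioned into unknown groups. Each user is interested in one random group and skips all other items. The user responds to the remaining sublist according to a cascade model, or a position-based model with nonincreasing examination probabilities. Each group has its own model.*

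*(c) Gross substitutes. We have $\mu(s,i)=\chi_{|s|+1}\,(f(s\cup\{i\})-f(s))$ for a gross substitutes ($M^\natural$-concave) set function $f$ with increments in $[0,1]$.*

Case (c) arises, for example, when each user wants an item from a random subtree of an unknown taxonomy and clicks on the first one shown [13, Section 6.3].

The axioms of [9] allow clicks to depend on lower positions, so neither class contains the other. Once the order is gone, both of our assumptions are needed. To make sense of Assumption 2 on its own, read it as follows: for every $s$ there is an $i$ such that $v(a,|s|+1)\ge v(a^*,|s|+1)$ for all $a$ that begin with $si$.

**Proposition 2.** *Let $L\ge2K$ and $n\le(L/4)^K/2$. If either assumption is dropped, then every learner has $R_n\ge n/2$ in some model that satisfies the other.*

The proof is in Appendix B.

Define the *gap* $\Delta(s,i)=\mu^*(s)-\mu(s,i)\ge0$ and the *stepwise regret*
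$$G_n=\mathbb E\Big[\sum_{t=1}^n\sum_{k=1}^K\Delta\big((A_t)_{<k},A_t(k)\big)\Big].$$
Assumption 2 gives $v(a^*,k)-v(a,k)\le\Delta(a_{<k},a(k))$, and hence
$$R_n\le G_n.\tag{1}$$

**Remark 2.** Our bounds on $G_n$ use only Assumption 1, so they transfer any guarantee for the greedy algorithm that tolerates additive errors. For instance, if $\mu$ gives the increments of a monotone submodular function, then $G_n$ bounds both the $(1-1/e)$-regret [19] and the robust greedy regret of [20].

## 4 Algorithm

We need one subroutine and one family of functions. The subroutine is MOSS [1]. Given a horizon $T$, its expected regret on any Bernoulli bandit with at most $L$ arms is at most $49\sqrt{LT}$.

Let $M=KL$. For integers $h\ge0$ and real $x\ge0$ define
$$\psi_h(x)=\min\Big\{M^{1-2^{-h}}\sqrt x,\ \min_{1\le j\le h}M^{\gamma_j}x^{\beta_j}\Big\},\qquad\beta_j=\frac{2^{j-1}}{2^j-1},\quad\gamma_j=1-\frac j{2^j-1}.$$
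In particular $\psi_0(x)=\sqrt x$. The terms of the inner minimum are
$$x,\qquad M^{1/3}x^{2/3},\qquad M^{4/7}x^{4/7},\qquad M^{11/15}x^{8/15},\qquad\dots$$

A call NestRank$(s,n)$ produces $n$ actions that begin with $s$, one at a time, and receives the clicks for each. Its caller may pause it between rounds or abandon it. The learner runs NestRank$(\emptyset,n)$.

> **Algorithm 1: NestRank$(s,n)$**
>
> 1. Set $h=K-|s|$, $\;m=\big\lfloor\big(n/(8\psi_h(n))\big)^2\big\rfloor$ and $T=Lm$.
> 2. If $h=0$ or $T=0$, play any action beginning with $s$ for $n$ rounds and stop.
> 3. For $k=K-h+1,\dots,K$, run *stage $k$*:
>    - Start a copy of MOSS with horizon $T$ on the items not in $s$.
>    - For each $i\notin s$, let the *filler* $F_i$ be the calls NestRank$(si,1)$, NestRank$(si,2)$, NestRank$(si,4),\dots$, run one after another.
>    - In each of $T$ rounds, let $I$ be the item chosen by MOSS and play the next action of $F_I$. Give the click at position $k$ to MOSS, and the whole click vector to $F_I$.
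>    - Pick one of these $T$ rounds uniformly at random. Append the item that MOSS chose in that round to $s$.
> 4. Play $s$ in all remaining rounds.

The outer loop is greedy explore-then-commit [18]. Oki and Sakaue [16] also select each greedy step with MOSS. The new ingredient is the fillers, which learn the lower positions separately under each candidate while position $k$ is still undecided.

**Illustration.** Let $K=2$, let $n$ be large and ignore constants. Committing to the first item after $T$ rounds costs $n\sqrt{L/T}$. If the second position were filled arbitrarily in the meantime, it would cost $T$, and the best trade-off would be $L^{1/3}n^{2/3}$. Instead, each of the $L$ candidates has its own learner for the second position. Together these cost at most $L\sqrt{L\cdot T/L}=L\sqrt T$. Choosing $T=n/\sqrt L$ gives $L^{3/4}\sqrt n$.

**Remark 3.** Fillers are created on first use. A round involves at most $K$ copies of MOSS, so it takes $O(KL)$ arithmetic operations.

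## 5 Regret analysis

**Theorem 1.** *Under Assumption 1, NestRank satisfies*
$$G_n\le1110\,K\,\psi_K(n)\qquad\text{for all }n\ge1.$$
*If Assumption 2 also holds, then the same bound holds for $R_n$. In particular, $R_n=O\big(K^2L^{1-2^{-K}}\sqrt n\big)$.*

The term $j=2$ of $\psi_K$ is the rate of plain explore-then-commit. The recursion improves on it once $n$ exceeds $(KL)^{5/2}$. For $n\ge(KL)^{2K}$ the $\sqrt n$ term attains the minimum. The exponents $\beta_j$ also occur in batched bandits [17], although nothing limits adaptivity here.

One might expect each level of recursion to multiply the regret by $\sqrt L$, since the rounds are divided among $L$ fillers. The stages are short enough to prevent this. All the fillers of a call together use at most half of its regret bound.

**Lemma 1.** *(a) Each $\psi_h$ is concave and increasing, $\psi_h(0)=0$, $\psi_h(1)=1$, and $\psi_h(x)/\sqrt x$ is nondecreasing.*

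*(b) Let $h\ge1$, $x>0$ and $y=(x/\psi_h(x))^2$. Then $y\ge1$ and $\psi_h(x)\le M\psi_{h-1}(y)$. If $y>1$, then equality holds and $My\le x$.*

*Proof.* Part (a) holds because $\psi_h$ is a minimum of functions $M^\gamma x^\beta$ with $\beta\in[1/2,1]$ and $\gamma\ge0$, one of which has $\gamma=0$.

For (b), define $(\mathcal T\phi)(x)=\min_{z>0}\max\{x/\sqrt z,\ M\phi(z)\}$. For the functions considered here, the minimum is attained where the two terms are equal. The operator $\mathcal T$ commutes with finite minima, and it maps $M^\gamma x^\beta$ to
$$M^{(1+\gamma)/(2\beta+1)}\,x^{2\beta/(2\beta+1)}.$$
This takes the exponents $(\gamma_j,\beta_j)$ to $(\gamma_{j+1},\beta_{j+1})$, and $(1-2^{1-h},1/2)$ to $(1-2^{-h},1/2)$. Therefore
$$\psi_h(x)=\min\{x,\mathcal T\psi_{h-1}(x)\}=\min\{x,x/\sqrt z\},$$
where $z$ solves $x/\sqrt z=M\psi_{h-1}(z)$. Thus $y=\max\{1,z\}$ and $\psi_h(x)\le M\psi_{h-1}(z)\le M\psi_{h-1}(y)$. If $y>1$, then $y=z$, both inequalities are equalities, and $x=\sqrt y\,M\psi_{h-1}(y)\ge My$ by (a). ∎

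The *cost* of a call with prefix $s$ is the sum, over its rounds, of the gaps at positions $|s|+1,\dots,K$.

**Lemma 2.** *Let $U\ge0$ be a function such that $U(x)/\sqrt x$ is nondecreasing. Suppose that every call of a filler, when run alone with horizon $x$, has expected cost at most $U(x)$. If the filler is used in a bounded, adaptively chosen number $N$ of rounds, then its expected cost is at most $4\,\mathbb E[U(N)]$.*

*Proof.* The call with horizon $2^r$ starts if and only if $N\ge2^r$, and this is decided before its first action. If it is abandoned, complete it in fictitious extra rounds. Gaps are nonnegative, so this can only increase its cost.

Whenever the call is used, it determines the entire action from its own history and randomness. It then receives fresh clicks whose law depends only on that action. Given that it starts, its history therefore has the same law as if it were run alone. The expected cost of the filler is thus at most
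$$\mathbb E\sum_{r:\,2^r\le N}U(2^r)\le\mathbb E\Big[U(N)\sum_{r:\,2^r\le N}\sqrt{2^r/N}\Big]\le\frac{\mathbb E[U(N)]}{1-2^{-1/2}}\le4\,\mathbb E[U(N)].\qquad∎$$

*Proof of Theorem 1.* Let $A=1110$. We show by induction on $h=K-|s|$ that NestRank$(s,n)$ has expected cost at most $AK\psi_h(n)$ for every $n$. For $h=0$ the cost is zero.

Let $h\ge1$ and $y=(n/\psi_h(n))^2$, so that $m=\lfloor y/64\rfloor$. If $m=0$, the cost is at most $Kn\le8K\psi_h(n)$. Otherwise $y/128\le m\le y/64$. Lemma 1(b) then gives $KT\le My\le n$, so all stages fit within the horizon.

Every gap in the cost belongs to one of two groups associated with some stage $k$. We bound both groups conditionally on the history before that stage.

*Position $k$, during and after stage $k$.* Let $s$ be the prefix at the start of the stage. By Assumption 1, whatever the fillers do, MOSS faces a Bernoulli bandit with means $\mu(s,i)$. Its expected average gap is at most $49\sqrt{LT}/T=49/\sqrt m$. The item appended to $s$ has the same expected gap. The expected contribution of this group is therefore at most
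$$\frac{49n}{\sqrt m}\le49\sqrt{128}\,\psi_h(n)\le\frac A2\,\psi_h(n).$$

*Positions below $k$, during stage $k$.* Let $N_i$ be the number of uses of $F_i$, with $N_i=0$ for $i\in s$. Then $\sum_{i=1}^LN_i=Lm$. By the induction hypothesis and Lemma 2, the expected contribution is at most
$$4AK\,\mathbb E\sum_{i=1}^L\psi_{h-1}(N_i)\le4AM\,\psi_{h-1}(m)\le\frac A2\,M\psi_{h-1}(y)=\frac A2\,\psi_h(n).$$
The first inequality is concavity. The second uses $m\le y/64$ and the monotonicity of $\psi_{h-1}(x)/\sqrt x$. The equality is Lemma 1(b).

Summing over at most $K$ stages completes the induction. The claims about $R_n$ follow from (1) and $K^{-2^{-K}}\le1$. ∎

By Lemma 2, the doubling trick removes the need to know $n$, at the price of a factor $4$.

The next theorem, proved in Appendix C, shows that every piece of the bound is necessary.

**Theorem 2.** *There is a universal constant $c>0$ with the following property. Let $L\ge2K$ and $n\ge1$. For every learner there is a model with independent clicks that satisfies Assumptions 1 and 2 and in which*
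$$R_n=G_n\ge\begin{cases}c\,K\,\psi_K(n)&\text{if }K\ge2\log_2\log_2L,\\[2pt] c\,\psi_K(n)/K&\text{otherwise.}\end{cases}$$

In the first case, Theorems 1 and 2 match up to a universal constant. In the second case, they differ by a factor $O(K^2)=O((\log\log L)^2)$. For fixed $K=1,2,3,\dots$ and large $n$, the minimax regret is of order $L^{1/2}\sqrt n$, $L^{3/4}\sqrt n$, $L^{7/8}\sqrt n$, and so on.

Changing the subroutine gives two further results, both proved in Appendix D. The *greedy list* $a^g$ is built by appending a maximizer of $\mu(s,\cdot)$ at each step.

**Theorem 3.** *Let Assumption 1 hold and suppose that the greedy list is unique. Put $\ell=\log(2KLn^2)$ and*
$$H=\sum_{k=1}^K\ \sum_{i\notin\{a^g(1),\dots,a^g(k)\}}\frac1{\Delta(a^g_{<k},i)}.$$
*A variant of NestRank that does not know the gaps has $G_n\le9H\ell+O(K^2LH\sqrt\ell)$.*

In the document-based model, $H$ is the sum of inverse gaps over the same pairs of items as in the bound for TopRank.

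**Theorem 4.** *Let Assumption 1 hold and let $\rho\ge1$. Suppose that for every prefix $s$ and horizon $T\le n$ we have an algorithm for the Bernoulli bandit $\mu(s,\cdot)$ that has regret at most $\rho\sqrt T$ and tries at most $D$ distinct items. Then a variant of NestRank has $G_n\le23K^2\rho\sqrt{Dn}$.*

Lattimore et al. [9] ask for ranking with linear structure under relaxed assumptions. Suppose that $\mu(s,i)=\langle\omega_s,x(s,i)\rangle$, with known features $x(s,i)\in\mathbb R^d$ and a separate unknown vector $\omega_s$ for every prefix. The phased elimination algorithm of [10] has regret $O(\sqrt{dT\log(LT)})$. It uses $O(\log T)$ phases and tries $O(d\log\log d)$ items in each. Theorem 4 then gives
$$G_n=\tilde O(K^2d\sqrt n),$$
with only logarithmic dependence on $L$. Taking $L=d$ in Theorem 2 shows that this cannot be improved in general, apart from logarithms. The better rate $\tilde O(K\sqrt{dn})$ of [11] is for a model in which all the $\omega_s$ are multiples of one vector.

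## 6 Conclusions

For users who read from the top, the best list can be learned at a polynomial $\sqrt n$ rate without an attractiveness function, provided that a poor start does not spoil the later positions. The analysis also identifies the hardest problems in this class. They have tiny gaps at the top of the list and progressively larger ones below, so that every experiment at the top forces the learner to relearn what follows.

Our results are theoretical. We have not optimized the constants or run experiments, and a practical implementation would share data between fillers. For lists shorter than $2\log_2\log_2L$, a factor $O(K^2)$ remains between our bounds. It would also be interesting to know whether one algorithm can be nearly minimax optimal here while keeping the $\sqrt L$ dependence when an order happens to exist.

## A Proof of Proposition 1

(a) The axioms of [9] imply three facts.

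- The list $a^*$ sorted by attractiveness is optimal.
- Exchanging the item at position $k$ with an item that is no more attractive cannot increase $v(\cdot,k)$.
- If $a(k)=a^*(k)$, then $v(a,k)\ge v(a^*,k)$.

A prefix $s$ of length $k-1$ omits some $i\in\{a^*(1),\dots,a^*(k)\}$. Take an action $a$ that begins with $si$, and let $a'$ be $a$ with $i$ and $a^*(k)$ exchanged. Then $\mu^*(s)\ge v(a,k)\ge v(a',k)\ge v(a^*,k)$. The last two inequalities also open the proof of Theorem 1 in [9].

For the other cases, say that a model has *profile* $\theta$ if

1. $\mu^*(s)\ge\theta_{|s|+1}$ for all $s$, and
2. $\sum_{k\le r}v(a,k)\le\sum_{k\le r}\theta_k$ for all $a$ and $r$.

By the first property, a greedy list has $v(a^g,k)\ge\theta_k$ for all $k$. By the second, equality holds and $a^g$ is optimal. So a profile implies Assumption 2. Multiplying the click probabilities at position $k$ by $\chi_k$ gives a model with profile $(\chi_k\theta_k)_k$, where the second property follows from summation by parts. We may therefore take $\chi\equiv1$.

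(b) Consider one group with attractiveness $\alpha_1\ge\alpha_2\ge\cdots$. Its cascade model has profile $\alpha_r\prod_{q<r}(1-\alpha_q)$. Its position-based model with examination probabilities $e_r$ has profile $e_r\alpha_r$. Both are nonincreasing in $r$.

Let group $c$ have probability $p_c$ and profile $(\theta_{c,r})_r$, and sort the $L$ numbers $p_c\theta_{c,r}$ as $\theta_1\ge\theta_2\ge\cdots$. Suppose that a prefix of length $k-1$ contains $n_c$ items of group $c$. Exactly $k-1$ pairs $(c,r)$ have $r\le n_c$, so one of the $k$ top pairs has $r>n_c$. For this pair, the best next item of group $c$ has click probability at least $p_c\theta_{c,n_c+1}\ge p_c\theta_{c,r}\ge\theta_k$. This is the first property. The second holds because the expected number of clicks in the first $r$ positions is at most a sum of $r$ of the $L$ numbers.

(c) If $f$ is $M^\natural$-concave and $|X|<|Y|$, then some $i\in Y\setminus X$ satisfies
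$$f(X)+f(Y)\le f(X\cup\{i\})+f(Y\setminus\{i\}).$$
This is due to [14]; see also [16], where the robustness of the greedy algorithm for such functions is proved. Let $f_k=\max_{|Y|=k}f(Y)$. Apply the inequality with $|X|=k-1$ and a maximizer $Y$ of size $k$. It gives $f(X\cup\{i\})-f(X)\ge f_k-f_{k-1}$. Thus $\theta_k=f_k-f_{k-1}$ has the first property, and the second follows by telescoping. ∎

## B Proof of Proposition 2

Suppose that Assumption 2 is dropped. Choose one action uniformly at random, let its last position always be clicked, and let there be no other clicks. The learner plays this action within $n$ rounds with probability at most $n/|\mathcal A|\le1/2$.

Suppose now that Assumption 1 is dropped. For every prefix $s$ with $|s|<K$, independently draw a uniform item $g(s)\notin s$. When $a$ is played, the user clicks on every position except the last position $k$ with $a(k)\ne g(a_{<k})$, if there is one. The action that follows $g$ throughout earns $K$ clicks, and all others earn $K-1$. Assumption 2 holds with $i=g(s)$.

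Call $s$ *solved* if the learner ever plays the action that begins with $s$ and follows $g$ from there on. Fix $s$ with $|s|<K$ and put $b=L-|s|\ge L/2$. Condition on the learner's randomness and on all values of $g$ other than $g(s)$. Let $si_1,\dots,si_r$ be the distinct children of $s$ that would be solved, in order, if no item were equal to $g(s)$.

The true interaction agrees with this one until $sg(s)$ is solved. So $s$ is solved with probability $r/b$, while the expected number of solved children is at least $\sum_{q=1}^r(1-(q-1)/b)\ge r/2$. Hence
$$\mathbb P(s\text{ solved})\le\frac4L\sum_{i\notin s}\mathbb P(si\text{ solved}).$$
At most $n$ prefixes of length $K$ are solved. Iterating the inequality shows that the optimal action is played with probability at most $n(4/L)^K\le1/2$.

In both cases the regret averaged over the model is at least $n/2$. ∎

## C Proof of the minimax lower bound in Theorem 2

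If $L<1400$, then $K\psi_K(n)\le K^2L\sqrt n=O(\sqrt n)$. Place an $L$-armed Bernoulli bandit at the first position and let no other position be clicked. The standard $\Omega(\min\{n,\sqrt{Ln}\})$ bound [2] proves the theorem in this case. From now on $L\ge\max\{2K,1400\}$.

**Planted models.** Fix $\varepsilon_1,\dots,\varepsilon_K\in[0,1/6]$. For every prefix $s$ with $|s|<K$, independently draw a uniform item $g(s)\notin s$. Let the clicks be independent, with
$$\mu(s,i)=\tfrac12+\varepsilon_{|s|+1}\mathbf 1\{i=g(s)\}.$$
Since $\mu^*(s)$ depends only on $|s|$, both assumptions hold and $R_n=G_n$. Expectations below include the draw of $g$.

**Games with stopping.** In the *game of height $h$*, a prefix $u_0$ of length $K-h$ is fixed as the root. A player, who may randomize and initially knows nothing about $g$, plays actions that begin with $u_0$ and sees the clicks at the last $h$ positions. The player stops at a bounded stopping time $\tau\ge0$ of its choice. Its loss is the sum of the gaps at the last $h$ positions over the $\tau$ rounds. Up to relabeling, the game does not depend on the root.

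For an integer $N\ge1$, call the game *$(\lambda,N)$-hard* if every player has expected loss at least $\lambda\,\mathbb E[\min\{\tau,N\}]$. Let $V_h(N)$ be the supremum of $\lambda N$ over all $\lambda$ and $\varepsilon_{K-h+1},\dots,\varepsilon_K$ for which the game is $(\lambda,N)$-hard. Taking $\tau=n$ shows that the minimax regret is at least $V_K(n)$.

Fix a player and an integer $m\ge1$. Let $T(u)$ be the number of rounds $t\le\tau$ in which $A_t$ begins with $u$, and put
$$w(u)=\min\{T(u),m\},\qquad S(s)=\sum_{i\notin s}w(si).$$
The first lemma says that the planted child receives only about its share of these truncated counts.

**Lemma 3.** *Let $s$ be a prefix that begins with the root, with $|s|<K$ and $\varepsilon_{|s|+1}=1/(6\sqrt m)$. For every event $\mathcal E$ determined by $(g(s'))_{s'\ne s}$,*
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,w(sg(s))\big]\le\frac{36}L\,\mathbb E\big[\mathbf 1_{\mathcal E}\,S(s)\big].$$

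*Proof.* Condition on $(g(s'))_{s'\ne s}$. Write $b=L-|s|\ge L/2$, $w_i=w(si)$, $S=S(s)$ and $\varepsilon=\varepsilon_{|s|+1}$. Let $\mathbb P_i$ be the law of the interaction when $g(s)=i$. Let $\mathbb P_0$ be its law when $\mu(s,\cdot)\equiv1/2$.

As in the lower bound of [9], we compare these laws only up to a stopping time. Let $\tau_i$ be the minimum of $\tau$ and the round of the $m$th visit to $si$. Let $S_i\le S$ be the value of $S$ computed at time $\tau_i$. Both $w_i\in[0,m]$ and $S_i\in[0,bm]$ are determined by the history up to $\tau_i$. By the chain rule, the relative entropy of $\mathbb P_0$ with respect to $\mathbb P_i$ on this history is
$$\mathbb E_0[w_i]\cdot\tfrac12\log\frac1{1-4\varepsilon^2}\le\frac{\mathbb E_0[w_i]}{8m}.\tag{2}$$

We use a multiplicative change of measure, as in [5]. For densities $p$ and $q$ we have $p\le2q+2(\sqrt p-\sqrt q)^2$. Hence, for $X\in[0,x]$,
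$$\mathbb E_pX\le2\,\mathbb E_qX+2x\int(\sqrt p-\sqrt q)^2.$$
The integral is at most the relative entropy in either direction [21, Section 2.4]. Applying this twice with (2) gives
$$\mathbb E_i[w_i]\le\tfrac94\,\mathbb E_0[w_i],\qquad\mathbb E_0[S_i]\le2\,\mathbb E_i[S]+\tfrac b4\,\mathbb E_0[w_i].\tag{3}$$

Next, $\sum_iS_i\ge bS/2$ on every sample path. To see this, list first the children that reach $m$ visits, in the order in which they do so, and then the others. If the $r$th child $i$ reaches $m$ visits, then $S_i\ge rm\ge rS/b$. Otherwise $S_i=S\ge rS/b$. Now sum over $r=1,\dots,b$.

Summing the second inequality of (3) over $i$ therefore gives
$$\tfrac b2\,\mathbb E_0[S]\le2\sum_i\mathbb E_i[S]+\tfrac b4\,\mathbb E_0[S],$$
so that $\mathbb E_0[S]\le\frac8b\sum_i\mathbb E_i[S]$. By the first inequality of (3),
$$\frac1b\sum_i\mathbb E_i[w_i]\le\frac9{4b}\,\mathbb E_0[S]\le\frac{18}b\cdot\frac1b\sum_i\mathbb E_i[S].$$
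Since $g(s)$ is uniform and $b\ge L/2$, multiplying by $\mathbf 1_{\mathcal E}$ and averaging proves the lemma. ∎

The second lemma places a block of $B$ positions on top of a hard game.

**Lemma 4.** *Let $c_1=1/1400$, $h\ge0$, $B\ge1$ and $h+B\le K$. For all integers $1\le m\le N$,*

*(a) $V_{h+B}(N)\ge c_1B\min\{N/\sqrt m,\ L\,V_h(m)\}$,*

*(b) $V_{h+B}(N)\ge c_1B\min\{N,\ \sqrt{BLN}\}$.*

*Proof.* Choose the last $h$ gaps so that the game of height $h$ is $(\lambda,m)$-hard. Give the $B$ positions above them the gap $\varepsilon=1/(6\sqrt m)$. Fix a player of the game of height $h+B$ with root $u_0$. Losses are nonnegative, so we may assume $\tau\le N$.

Consider the tree of prefixes that extend $u_0$ by at most $B$ items. Let $W$ be the sum of $w(u)$ over its leaves, and note that $W\le\tau$.

*Loss below the block.* Fix a leaf $u$. The values of $g$ on prefixes that do not begin with $u$ are independent of the other values. A player of the game of height $h$ with root $u$ can therefore simulate those values, together with all clicks outside its game. This player stops after $T(u)$ rounds, so its expected loss is at least $\lambda\,\mathbb E[w(u)]$. Summing over the leaves gives
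$$\mathbb E[\text{loss below the block}]\ge\lambda\,\mathbb E[W].\tag{4}$$

*Loss in the block.* Call a node *good* if it is the root or has the form $sg(s)$, and *bad* otherwise. Let $\mathcal I$ be the set of internal nodes and $\mathcal G$ the set of good internal nodes. Define
$$Y=\sum_{s\in\mathcal I}w(sg(s)),\qquad Z=\sum_{s\in\mathcal G}w(sg(s)).$$
Truncation is subadditive, so $S(s)\ge w(s)$. Hence the sum of $w$ over any one level of the tree is at most $W$, and $\sum_{s\in\mathcal I}S(s)\le BW$. Lemma 3 and $B\le L/2$ give $\mathbb E[Y]\le18\,\mathbb E[W]$.

The nonnegative terms $S(s)-w(s)$, summed over $\mathcal I$, telescope to $W-w(u_0)$. Also $\sum_{s\in\mathcal G}w(s)\le w(u_0)+Y$. It follows that $\sum_{s\in\mathcal G}S(s)\le W+Y$. Whether $s$ is good does not depend on $g(s)$, so Lemma 3 applies again and gives
$$\mathbb E[Z]\le\frac{36}L\,\mathbb E[W+Y]\le\frac{700}L\,\mathbb E[W].\tag{5}$$

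Now consider the $B$ non-root nodes on the path of one action. Suppose that $x$ of them are bad and $z$ of them are good with a good parent. At most $x$ are good with a bad parent, so $x\ge(B-z)/2$. The action loses $\varepsilon x$ in the block. The sum of $z$ over all rounds is $\sum_{s\in\mathcal G}T(sg(s))$. This is at most $(N/m)Z$, because $T(u)\le(N/m)w(u)$ for every $u$. By (5),
$$\mathbb E[\text{loss in the block}]\ge\frac\varepsilon2\Big(B\,\mathbb E[\tau]-\frac{700N}{Lm}\,\mathbb E[W]\Big).\tag{6}$$

*Conclusion.* Suppose first that
$$\mathbb E[W]\le\frac{BLm}{1400N}\,\mathbb E[\tau].\tag{7}$$
Then (6) shows that the expected loss is at least $B\,\mathbb E[\tau]/(24\sqrt m)$. If (7) fails, then (4) shows that it is at least $BL\lambda m\,\mathbb E[\tau]/(1400N)$. Letting $\lambda m$ approach $V_h(m)$ proves (a).

For (b), take $\lambda=0$ and $m=\lceil1400N/(BL)\rceil$, which is at most $N$. Then (7) always holds because $W\le\tau$, and so $V_{h+B}(N)\ge BN/(24\sqrt m)$. Finally, $m\le\max\{1,2800N/(BL)\}$ and $24\sqrt{2800}\le1400$. ∎

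*Proof of Theorem 2.* Fix $J\in\{1,\dots,K\}$. We stack $J$ blocks whose sizes roughly double from the bottom to the top. Let
$$q_j=2^{j-J-1}\,\frac{K-J+1}K,\qquad j=1,\dots,J.$$
Since $\sum_j\lceil q_jK\rceil<K+1$, there are integers $B_j\ge q_jK$ that sum to $K$. Put $h_j=B_1+\dots+B_j$ and $c_2=c_1^2/8$. We claim that
$$V_{h_j}(N)\ge c_2\,q_j^2\,K\,\psi_j(N)\qquad\text{for all integers }N\ge1.\tag{8}$$

For $j=1$ this follows from Lemma 4(b), because $\psi_1(N)=\min\{N,\sqrt{MN}\}$ and $q_1\le1$.

For $j\ge2$, write $q=q_j=2q_{j-1}$ and
$$\kappa=\frac4{c_1q},\qquad y=\Big(\frac N{\psi_j(N)}\Big)^2,\qquad m=\lceil\kappa^2y\rceil.$$
Both $\kappa$ and $y$ are at least $1$.

If $m>N$, then $\kappa^2y>N$, which means that $\sqrt N>\psi_j(N)/\kappa$. Lemma 4(b) then gives
$$V_{h_j}(N)\ge c_1qK\sqrt N\ge\tfrac14c_1^2q^2K\psi_j(N),$$
which implies (8).

If $m\le N$, we use Lemma 4(a). Since $m\le4\kappa^2y$,
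$$\frac N{\sqrt m}\ge\frac{\psi_j(N)}{2\kappa}=\frac{c_1q}8\,\psi_j(N).$$
By the induction hypothesis and both parts of Lemma 1,
$$L\,V_{h_{j-1}}(m)\ge\frac{c_2q^2}4M\psi_{j-1}(m)\ge\frac{c_2q^2\kappa}4M\psi_{j-1}(y)\ge\frac{c_1q}8\,\psi_j(N).$$
Multiplying this common lower bound by $c_1B_j\ge c_1qK$ proves (8).

With $j=J$ and $N=n$, inequality (8) reads
$$V_K(n)\ge\frac{c_2}4\Big(\frac{K-J+1}K\Big)^2K\,\psi_J(n).$$
The choice $J=K$ gives $V_K(n)\ge c_2\psi_K(n)/(4K)$ for every $K$.

If $K\ge2\log_2\log_2L$, choose $J=\lceil K/2\rceil$. Then $K-J+1\ge K/2$, and $M^{2^{-J}}\le4$ because $M\le L^2$ and $2^J\ge\log_2L$. Every term in the definition of $\psi_J(n)$ is also a term of $\psi_K(n)$, except for $M^{1-2^{-J}}\sqrt n$. That term is at least $M\sqrt n/4\ge\psi_K(n)/4$. Hence $V_K(n)\ge c_2K\psi_K(n)/64$. ∎

## D Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Change only the outermost call, replacing MOSS by successive elimination [4]. A stage sweeps repeatedly through the surviving items. After $r$ sweeps it deletes every item whose empirical click rate is more than $\sqrt{2\ell/r}$ below that of the best survivor. When one item remains, the stage ends and that item is appended. The fillers run Algorithm 1 unchanged, and everything stops after $n$ rounds.

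By Hoeffding's inequality and a union bound over stages, items and $r\le n$, with probability at least $1-1/n$ every empirical rate is within $\sqrt{\ell/(2r)}$ of its mean. On this event, every completed stage appends the greedy item. Moreover, an item with gap $\Delta$ survives at most $8\ell/\Delta^2+1\le9\ell/\Delta^2$ sweeps.

Let $N_{ki}$ be the number of uses of item $i$ in stage $k$. On the good event, the gaps not incurred by fillers sum to at most $9H\ell$. The greedy item is used at most once per sweep, so also $\sum_{k,i}\sqrt{N_{ki}}\le6H\sqrt\ell$. Off the event, these two quantities are at most $Kn$ and $n$.

By the proof of Theorem 1, Lemma 2 applies to the fillers with $U(x)=1110K^2L\sqrt x$. Therefore
$$G_n\le9H\ell+K+4440K^2L\,(6H\sqrt\ell+1).$$
The result follows because $H\ge1$ and $\ell\ge1$. ∎

*Proof of Theorem 4.* In every call, replace MOSS by the given algorithm and use the stage length $T=\lfloor x/(64K^2D)\rfloor$, where $x$ is the horizon of the call. Let $A=23K^2\rho\sqrt D$. We show by induction on $h$ that the expected cost of the call is at most $A\sqrt x$. The case $h=0$ is trivial.

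If $T=0$, the cost is at most $Kx\le8K^2\sqrt{Dx}$. Otherwise, split the cost as in the proof of Theorem 1. Position $k$, during and after stage $k$, contributes at most
$$\frac{\rho x}{\sqrt T}\le\sqrt{128}\,K\rho\sqrt{Dx}\le\frac{A\sqrt x}{2K}.$$
At most $D$ fillers are used in stage $k$. By Lemma 2 and the Cauchy–Schwarz inequality, they contribute at most $4A\sqrt{DT}\le A\sqrt x/(2K)$. Summing over the stages completes the induction. ∎
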